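\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\tstep}{t_{\text{STEP}}}

\begin{document}

\title{Minimum time connection between steady states of harmonic networks and Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to leading order, the minimum time needed to drive an overdamped harmonic system from one steady state to another. The system may have arbitrarily many degrees of freedom, each with its own bath temperature. The only control is the stiffness of a common trap, whose upper bound is either infinite or larger than its initial and final values. For every spectrum, temperature profile and tolerance, the minimum time equals the value $\Theta$ of an extremal problem for Blaschke products, up to an error that grows at most as $\Theta^{1/3}\ln^{2/3}\Theta$ in units of the relaxation time. The error bound does not depend on the system. When the trap is loosened, or its stiffness is unbounded, two simple laws follow. (i) An exact connection takes asymptotically twice the sum of the distinct relaxation times of the non-vanishing mode correlations, and exists if and only if this sum is finite. An isothermal string can thus be connected exactly, whereas a string with a linear temperature profile cannot. (ii) If the relaxation rates fill a band, then in the limit of small tolerance the best protocol is faster than a sudden quench by a factor equal to a complete elliptic integral. For an unbounded band this factor is $\pi/2$. Allowing repulsive potentials changes none of these leading terms.
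\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

After a sudden change of its trap, a Brownian system approaches the new steady state only asymptotically. A well-chosen time-dependent driving can complete the same change in a finite time~\cite{martinez}. Protocols of this kind are known as swift state-to-state transformations~\cite{review}. If the whole force field can be shaped, they exist in great generality~\cite{frim,taming}. Usually only a few bounded parameters are available, and then one asks for the fastest connection, or brachistochrone. This question has been studied for systems described by a few moments, such as a heated granular gas~\cite{granular} and oscillators with a controllable bath temperature~\cite{thermal}.

Our starting point is the work of Patr\'on, Plata and Prados~\cite{source} on the Brownian gyrator~\cite{filliger,baldassarri}, which consists of two coupled coordinates at two temperatures. They applied Pontryagin's principle and compared the protocols with up to three bangs. They also pointed out a difficulty specific to non-equilibrium steady states. The normal modes are correlated, and the cross-correlation has to be steered by the same controls as the variances. For this reason their speed limit cannot be attained. They asked for a tighter bound, for its extension to more general non-equilibrium systems, and whether repulsive potentials would help.

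With $N$ particles there are up to $N(N+1)/2$ correlations to steer, and with a field there are infinitely many. Comparing bang sequences is then impractical, and it is not even clear that a connection exists. Here we treat an arbitrary harmonic system with an arbitrary temperature profile, controlled through one common trap stiffness $k(t)$. We prove a speed limit and construct protocols that attain it to leading order. The estimates are uniform in the system and in the tolerance $\eps\ge0$ allowed on the final correlations.

The result is simplest for decompression, or for compression with unbounded stiffness. An exact connection then takes a time
\begin{equation}\label{eq:intro1}
t^*\simeq 2\sum(\text{distinct relaxation times of the non-vanishing mode correlations}),
\end{equation}
when the sum is large, and is impossible when the sum diverges. It is the sum of the relaxation times that matters, and not the longest one. For a chain with a prime number $N$ of beads, heating one end bead by any amount raises the order of $t^*$ from $N$ to $N^2$. If instead the relaxation rates fill a band $[r_{\min},r_{\max}]$, then
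\begin{equation}\label{eq:intro2}
\lim_{\eps\to0}\frac{\text{time needed by a sudden quench}}{\text{minimum time}}=\mathsf K\!\left(\frac{r_{\min}}{r_{\max}}\right),
\end{equation}
where $\mathsf K$ is the complete elliptic integral of the first kind. For a continuum field in infinite volume the ratio is $\pi/2$, in every dimension. We also obtain the leading term for compression with a finite maximum stiffness, for controllable springs and for thermal control. All these results are asymptotic. They are sharp when the connection lasts many relaxation times, and they do not give the exact optimum for a system as small as the gyrator.

Several earlier lines of work are related to ours. Relaxation can be accelerated by cancelling the slowest modes, as in precooling and the strong Mpemba effect~\cite{galraz,mpemba}; for anomalous relaxation in the thermodynamic limit, see Ref.~\cite{pomares}. Equation~\eqref{eq:intro2} says how much any such strategy can gain in our setting. In control theory, the convergence of the sum of inverse eigenvalues is the classical M\"untz condition of the moment method~\cite{fattorini}. That method also gives local exact controllability of bilinear parabolic equations under spectral gap assumptions~\cite{alabau}, and positivity constraints are known to force a non-zero waiting time~\cite{loheac}. Our result is global, needs no gap assumption, and gives the leading term of the waiting time. We know of no earlier determination of this term.

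The tools are classical. We use a restricted range inequality for exponential sums, of the type studied in Refs.~\cite{borwein,erdelyi}. We factor a Blaschke product out of a Laplace transform, as was done to bound control costs in Ref.~\cite{coron}. Our extremal problem is a variant of Zolotarev's problem~\cite{gonchar,beckermann} in which a delay replaces the degree, and we handle it with Fekete points and Green potentials~\cite{saff}. Beyond textbook function theory~\cite{garnett,saff}, the analytic estimates that we need are proved below.

Section~\ref{sec:model} introduces the model, and Sec.~\ref{sec:control} states the control problem and the main theorems. The speed limit is presented in Sec.~\ref{sec:limit} and the matching protocols in Sec.~\ref{sec:protocols}. Section~\ref{sec:spectrum} evaluates the connection time for networks, fields and the Glauber--Ising chain. Section~\ref{sec:summary} contains a discussion. The proofs are collected in the appendices.

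\section{Model}\label{sec:model}

Consider $N$ overdamped coordinates $\bm x$ with friction coefficient $\gamma$,
\begin{equation}\label{eq:langevin}
\gamma\,d\bm x=-[k(t)+\mathbb L]\,\bm x\,dt+\sqrt{2\gamma k_B\mathbb T}\,d\bm W ,
\qquad \mathbb T=\operatorname{diag}(T_1,\dots,T_N),\quad T_j>0 .
\end{equation}
Here $\bm W$ is a standard Wiener process and the symmetric matrix $\mathbb L$ describes the springs. By shifting $k$, we take its eigenvalues to be $0=\lambda_1\le\lambda_2\le\cdots$. The potential is then non-repulsive exactly when $k\ge0$. The gyrator corresponds to $N=2$.

Starting from a steady state, the distribution remains a centred Gaussian. Let $\Sigma_{jl}$ and $\tilde T_{jl}$ be the entries of its covariance and of $\mathbb T$ in an orthonormal eigenbasis of $\mathbb L$. Then
\begin{equation}\label{eq:moments}
\gamma\,\dot\Sigma_{jl}=-[2k(t)+\lambda_j+\lambda_l]\,\Sigma_{jl}+2k_B\tilde T_{jl}.
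\end{equation}
Entries with $\tilde T_{jl}=0$ vanish at all times. The others depend on the springs through the set
\begin{equation}
\Lambda=\{\lambda_j+\lambda_l:\ \tilde T_{jl}\neq0\}\ni0 ,
\end{equation}
in which repeated values count once. At uniform temperature only the terms with $j=l$ occur. Out of equilibrium all pairs may occur.

For a Gaussian field in a bounded domain, Eq.~\eqref{eq:moments} holds with infinitely many modes. For a translation-invariant lattice or field at uniform temperature it holds for the structure factor, wave vector by wave vector. To cover all these cases, we let $\Lambda$ be any closed subset of $[0,\infty)$ containing $0$.

\section{Control problem and main results}\label{sec:control}

\subsection{Dimensionless variables and admissible protocols}

We want to connect the steady states of two different stiffnesses $k_i,k_f>0$. A protocol of duration $t_f$ is admissible if $k(t)$ is bounded, measurable and satisfies
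\begin{equation}\label{eq:controlset}
0\le k(t)\le k_{\max},\qquad\text{where}\quad \max(k_i,k_f)<k_{\max}\le\infty .
\end{equation}
We measure time in units of the slowest relaxation time of the target, $t_{\text R}=\gamma/(2k_f)$, and put
\begin{equation}
v(t)=1-\frac{k(t)}{k_f},\qquad \delta=1-\frac{k_i}{k_f},\qquad \kappa=\frac{k_{\max}}{k_f}-1,\qquad R=1+\frac{\Lambda}{2k_f}.
\end{equation}
Thus $0\ne\delta<1$, $\kappa>\max(0,-\delta)$ and $-\kappa\le v\le1$. Compression corresponds to $\delta>0$, and $R\subset[1,\infty)$ is the set of relaxation rates of the target. With $r=1+(\lambda_j+\lambda_l)/(2k_f)$ we have $\Sigma_{jl}=(k_B\tilde T_{jl}/k_f)\,z_r$, where
\begin{equation}\label{eq:z}
\dot z_r=-[r-v(t)]\,z_r+1,\qquad z_r(0)=\frac1{r-\delta},\qquad r\in R .
\end{equation}
The target is $z_r=1/r$. The error of a protocol is the largest relative error among the correlations,
\begin{equation}\label{eq:error}
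\mathcal E=\sup_{r\in R}|r z_r(t_f)-1| .
\end{equation}
It can only decrease if $k$ is held at $k_f$ afterwards. For $\eps\ge0$, let $t^*(\eps)$ be the infimum of $t_f$ over admissible protocols with $\mathcal E\le\eps$. Throughout, the infimum of the empty set is $\infty$.

The sudden quench, or STEP protocol, has $v=0$ and error $|\delta|e^{-t_f}/(1-\delta)$. It therefore needs a time $\tstep(\eps)=\ln(1/\eps)+O(1)$ as $\eps\to0$.

\subsection{The extremal problem}

For a set $A\subset[1,\infty)$ with $\sum_{a\in A}1/a<\infty$, define
\begin{equation}
B_A(s)=\prod_{a\in A}\frac{a-s}{a+s},\qquad D_A=-B_A'(0)=\sum_{a\in A}\frac2a .
\end{equation}
This is the Blaschke product of the half-plane $\Real s>0$ with zeros $A$. It can be read as an all-pass filter that blocks the rates in $A$, and $D_A$ is its delay at zero frequency. We assign to each zero the cost
\begin{equation}\label{eq:theta}
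\theta(a)=\begin{cases}
\dfrac2a, & \delta<0\ \text{ or }\ \kappa=\infty,\\[2ex]
\dfrac2a+\dfrac1{\kappa+\delta}\left(\ln\dfrac{a+\delta}{a-\delta}-\dfrac{2\delta}a\right), & \delta>0\ \text{ and }\ \kappa<\infty,
\end{cases}
\end{equation}
and write $\Theta_A=\sum_{a\in A}\theta(a)$. We call $A$ an \emph{$\eps$-filter} if
\begin{equation}\label{eq:filter}
|B_A(r)|\le\eps r\quad\text{for all } r\in R ,
\end{equation}
and we define
\begin{equation}
\Theta(\eps)=\inf\{\Theta_A:\ A\text{ is an $\eps$-filter}\},\qquad
\Delta(y)=(y+3)^{1/3}\ln^{2/3}(y+3).
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{eq:controlset} and $k_i\neq k_f$. For every closed $R\subset[1,\infty)$ containing $1$ and every $\eps\ge0$, the time $t^*(\eps)$ is finite if and only if $\Theta(\eps)$ is finite. In that case
\begin{equation}\label{eq:main}
|t^*(\eps)-\Theta(\eps)|\le C\,\Delta\big(\Theta(\eps)\big),
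\end{equation}
where $C$ depends only on $k_i/k_f$ and $k_{\max}/k_f$. The upper bound on $t^*$ is achieved by a $C^\infty$ protocol with $k(t)\ge\min(k_i,k_f/2)$. The lower bound holds for every integrable $k(t)\le k_{\max}$, repulsive potentials included.
\end{theorem}

The constant is independent of the number of particles, the springs, the temperatures and the tolerance. The theorem follows from Propositions~\ref{prop:lower} and~\ref{prop:upper} below.

The same quantity governs other controls. Replace $\mathbb L$ by $u(t)\mathbb L$ and $\mathbb T$ by $\chi(t)\mathbb T$, with target values $u_f=\chi_f=1$. Equation~\eqref{eq:z} becomes
\begin{equation}\label{eq:z2}
\dot z_r=-[k/k_f+u\,(r-1)]\,z_r+\chi ,
\end{equation}
and the system starts in the steady state of $(k_i,u_i,\chi_i)$. All controls are again bounded and measurable.

\begin{theorem}\label{thm:other}
Let $\Theta(\eps)$ be computed with $\theta(a)=2/a$.
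\begin{enumerate}
\item[(i)] Let the controls be $k\ge0$, $\chi\ge0$ and $0\le u\le u_{\max}$. Assume $\chi_i=1$, $u_i>0$, $\max(u_i,1)\le u_{\max}<\infty$ and $k_i/u_i\ne k_f$. Then $|t^*-\Theta/u_{\max}|\le C\Delta(\Theta)$.
\item[(ii)] Let $k\equiv k_f$ and $u\equiv1$, and let the only control be $0\le\chi\le\chi_{\max}$. Assume $0<\chi_i\ne1$ and $\max(\chi_i,1)<\chi_{\max}\le\infty$. Then $|t^*-\Theta|\le C\Delta(\Theta)$.
\end{enumerate}
In both cases $t^*=\infty$ if $\Theta=\infty$, and $C$ is independent of $R$ and $\eps$.
\end{theorem}

The proof is given in Appendix~\ref{app:other}. Part (ii) gives the many-mode asymptotics of the thermal brachistochrone of Ref.~\cite{thermal}.

\section{Speed limit}\label{sec:limit}

Set $v=\delta$ for $t<0$, and count time backwards from the end of the protocol, $\tau=t_f-t$. The solution of Eq.~\eqref{eq:z} is the Laplace transform of a single positive function,
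\begin{equation}\label{eq:memory}
z_r(t_f)=W(r)\equiv\int_0^\infty e^{-r\tau}w(\tau)\,d\tau,\qquad
w(\tau)=\exp\int_{t_f-\tau}^{t_f}v(t)\,dt .
\end{equation}
We call $w$ the memory function. It satisfies $w(0)=1$ and $w'(\tau)/w(\tau)=v(t_f-\tau)$, and it is proportional to $e^{\delta\tau}$ for $\tau\ge t_f$. The target corresponds to $w\equiv1$.

Put $W_0(s)=\int_0^{t_f}e^{-s\tau}w\,d\tau$. The errors of all the correlations are encoded in
\begin{equation}\label{eq:F}
F(s)\equiv\frac{(s-\delta)[sW(s)-1]}{(s+1)^2}
=\frac{s(s-\delta)W_0(s)+s\,w(t_f)e^{-st_f}-(s-\delta)}{(s+1)^2}.
\end{equation}
The last expression is analytic for $s\ne-1$, and
\begin{equation}\label{eq:Fbound}
|F(s)|\le CM_0\quad(\Real s\ge0),\qquad M_0\equiv1+W_0(0)+w(t_f)\ge1 .
\end{equation}

\begin{proposition}\label{prop:lower}
If an integrable protocol $k(t)\le k_{\max}$ has error $\mathcal E\le\eps M_0$, and in particular if $\mathcal E\le\eps$, then $\Theta(\eps)<\infty$ and $t_f\ge\Theta(\eps)-C\Delta(\Theta(\eps))$.
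\end{proposition}

The idea is as follows. Since $F$ is small on $R$, it is dominated near the origin by a suitable filter, $B_A(s)\approx e^{-D_As}$, for $\Real s>0$. For $\Real s<0$ it grows no faster than $|e^{-t_fs}|$. If $t_f$ is appreciably smaller than $D_A$, these two facts force $F(0)$ and $F'(0)$ to be tiny compared with $M_0$.

The difficulty is that $M_0$ is not bounded a priori, since a strong driving makes it exponentially large. However, $w$ is positive, so $M_0$ can itself be recovered from $F(0)$, $F'(0)$ and, for compression, $F(\delta)$. This closes the estimate. The proof is in Appendix~\ref{app:lower}.

\section{Constructing asymptotically optimal protocols}\label{sec:protocols}

\begin{proposition}\label{prop:upper}
For every $\eps$-filter $A$ there is an admissible protocol with $\mathcal E\le\eps$ and $t_f\le\Theta_A+C\Delta(D_A)$. It satisfies $k\ge\min(k_i,k_f/2)$, and it is $C^\infty$ on the real line when extended by $k_i$ and $k_f$.
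\end{proposition}

Choosing $A$ with $\Theta_A\le\Theta+1$ gives the upper bound in Theorem~\ref{thm:main}. The protocol is built in Appendix~\ref{app:upper} by prescribing its memory function. It has three stages.
\begin{enumerate}
\item For compression with $k_{\max}<\infty$, it opens with one smoothed bang at $k_{\max}$, of duration $\Theta_A-D_A+O(\ln(D_A+3))$. For $k_{\max}=\infty$ the bang is a pulse of bounded duration. For decompression it is replaced by a short ramp from $k_i$ to $k_f$.
\item The stiffness is then modulated around $k_f$ for a time $D_A+O(\Delta(D_A))$. This removes the error exactly at every rate in $A$.
\item The stiffness is finally held at $k_f$ for a time $O(\ln(D_A+3))$.
\end{enumerate}
The modulation in the second stage can be made smaller than any fixed inverse power of $D_A+3$, at the price of a larger $C$. So, apart from the opening bang, the leading-order optimum is reached with an almost constant stiffness.

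\section{Minimum connection time as a function of the spectrum}\label{sec:spectrum}

\subsection{Exact connections}

A convergent Blaschke product vanishes only at its zeros. Hence $A$ is a $0$-filter if and only if $A\supset R$, and $\Theta(0)=\sum_{r\in R}\theta(r)$.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, an exact finite-time connection exists if and only if $\sum_{r\in R}1/r<\infty$. For fixed $k_i$, $k_f$ and $k_{\max}$, the ratio of $t^*(0)$ to $\sum_{r\in R}\theta(r)$ tends to $1$ along any sequence of systems for which this sum is finite and tends to infinity.
\end{corollary}

Let us restore dimensions, write $\omega_j=k_f+\lambda_j$, and take $k_i>k_f$ or $k_{\max}=\infty$. Then
\begin{equation}
t^*(0)\sim\gamma\operatorname{tr}(k_f+\mathbb L)^{-1}
\qquad\text{or}\qquad
t^*(0)\sim\sum_{j\le l}\frac{2\gamma}{\omega_j+\omega_l}.
\end{equation}
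The first formula holds at uniform temperature if the spectrum is simple. The second holds if the sums $\omega_j+\omega_l$, $j\le l$, are distinct and no $\tilde T_{jl}$ vanishes. Neither depends on the initial stiffness or on the size of the temperature differences.

\emph{A chain.} For a free chain of $N$ beads with unit springs, the eigenvalues are $2-2\cos(\pi j/N)$, $0\le j<N$. At uniform temperature $t^*(0)$ is therefore of order $N$. Now heat one end bead by any amount. No eigenvector vanishes at that bead, so no $\tilde T_{jl}$ vanishes. If $N$ is an odd prime, the numbers $\cos(2\pi j/N)$, $1\le j\le(N-1)/2$, are linearly independent over $\mathbb Q$. Then $R$ has between $(N^2-1)/8$ and $N^2$ elements, all in a fixed bounded interval, and $t^*(0)$ is of order $N^2$.

\emph{A string.} Let $\mathbb L=-\partial_y^2$ on $[0,\pi]$ with free ends. At uniform temperature $\Lambda=\{2j^2:j\ge0\}$, so one smooth function $k(t)$ steers all the modes exactly to their targets in finite time. Now let the temperature be an affine, non-constant function of $y$. For $j+l$ odd,
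\begin{equation}
\int_0^\pi y\cos(jy)\cos(ly)\,dy=-\frac1{(j-l)^2}-\frac1{(j+l)^2}\ne0 ,
\end{equation}
so $\Lambda$ contains $j^2+l^2$. By Fermat's two-squares theorem it contains every prime congruent to $1$ modulo $4$. By Dirichlet's theorem the reciprocals of these primes have a divergent sum. No two different steady states can then be connected exactly in finite time by varying $k$, however small the gradient. The same argument rules out exact connections for an isothermal square membrane with free edges.

These conclusions concern $\eps=0$. At a fixed positive tolerance, $t^*(\eps)\le\tstep(\eps)$ for every system, and the question becomes how much can be gained over the quench.

\subsection{Continuous bands}

Let $R=[1,b]$ with $1<b<\infty$, or $R=[1,\infty)$, in which case we set $b=\infty$. The first case describes an infinite isothermal hypercubic lattice. The second describes an isothermal field with $\mathbb L=-\nabla^2$ in infinite volume. With $m=1/b$, define
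\begin{equation}
\Phi(s)=\int_0^s\frac{dy}{\sqrt{(1-y^2)(1-m^2y^2)}},\qquad \mathsf K(m)=\Phi(1).
\end{equation}

\begin{corollary}\label{cor:band}
For a band, in the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:band}
\lim_{\eps\to0}\frac{\tstep(\eps)}{t^*(\eps)}=\begin{cases}
\mathsf K(m), & \delta<0\ \text{ or }\ \kappa=\infty,\\[1ex]
\mathsf K(m)\,\dfrac{\kappa+\delta}{\kappa+\Phi(\delta)}, & \delta>0\ \text{ and }\ \kappa<\infty .
\end{cases}
\end{equation}
For $b=\infty$ one has $\mathsf K=\pi/2$ and $\Phi=\arcsin$. For $b<\infty$, the limit is unchanged if Eq.~\eqref{eq:error} is replaced by the mean error $\int_R|rz_r(t_f)-1|\,g(r)\,dr$, where $g$ is any probability density with $g(r)\ge c[(r-1)(b-r)]^\beta$ for some $c,\beta>0$.
\end{corollary}

The proof is in Appendix~\ref{app:band}. A continuum of modes thus allows a speed-up, but only by a finite factor. On a lattice, $m\to0$ as the target approaches the critical point $k_f=0$, and $\mathsf K(m)$ decreases to $\pi/2$.

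\subsection{Cooling the Glauber--Ising chain}

The same constant appears in a non-Gaussian system. In the infinite ferromagnetic Ising chain with Glauber dynamics~\cite{glauber}, the pair correlations obey
\begin{equation}
\dot c_j=-2c_j+\eta(t)(c_{j-1}+c_{j+1})\quad(j\ge1),\qquad c_0=1,\qquad \eta=\tanh\frac{2J}{k_BT}.
\end{equation}
Put $\zeta_q=\sum_{j\ge1}c_j\sin(jq)/\sin q$, $k=1/\eta-1\ge0$ and $dy=\eta\,dt$. Then
\begin{equation}
d\zeta_q/dy=-[2k+2(1-\cos q)]\,\zeta_q+1 .
\end{equation}
This is Eq.~\eqref{eq:moments} for a band with $m=(1-\eta_f)/(1+\eta_f)=e^{-4J/k_BT_f}$.

Consider cooling from equilibrium at $T_i$ to $0<T_f<T_i$ with any bounded temperature schedule, and measure the largest relative error of the $\zeta_q$. Every schedule has $t\ge y$. The quench has $t=y/\eta_f$. The protocols of Proposition~\ref{prop:upper} have $t=y/\eta_f+O(1)$, by the last remark of Appendix~\ref{app:upper}. Corollary~\ref{cor:band} therefore gives, in physical time,
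\begin{equation}
\mathsf K(m)\le\liminf_{\eps\to0}\frac{\tstep}{t^*}\le\limsup_{\eps\to0}\frac{\tstep}{t^*}\le\frac{\mathsf K(m)}{\eta_f}.
\end{equation}
Both bounds tend to $\pi/2$ as $T_f\to0$.

\section{Summary and discussion}\label{sec:summary}

We have reduced the brachistochrone of an overdamped harmonic system, controlled by a common stiffness, to an extremal problem that involves only its relaxation rates. The relative error vanishes for long connections, uniformly in the system.

In this regime, the three questions taken from Ref.~\cite{source} have definite answers. There is a speed limit that is attained to leading order. It holds for every harmonic network and every temperature profile. Repulsive traps do not improve its leading term. The cross-correlation that complicates the gyrator turns out to dominate exact connections of large non-equilibrium systems: it can change their duration from order $N$ to order $N^2$, or make them impossible.

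Our proofs use that the springs keep their sign and that the normal modes stay fixed. They do not cover the full triangular control set of Ref.~\cite{source}, in which the coupling may change sign, nor site-dependent trap stiffnesses. We have not shown that the exponent $1/3$ in the error is optimal. It is also open whether the factor $\pi/2$ survives in interacting systems whose correlations obey no closed equation.

\appendix

\section{Estimates for Blaschke products}\label{app:blaschke}

In Appendices~\ref{app:blaschke}--\ref{app:upper}, $C$ denotes constants that depend only on $\delta$ and $\kappa$. A large parameter $Q$ is fixed in the course of each proof, also in terms of $\delta$ and $\kappa$ only. The constants used to fix $Q$ do not depend on it. We write $y_+=\max(y,0)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

Given $A$, write $B=B_A$ and $D=D_A$, and set
\begin{equation}\label{eq:params}
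n=D+3,\qquad c_0=\tfrac12\min(1,\kappa),\qquad \rho=c_0\Big(\frac{\ln n}n\Big)^{1/3},\qquad d=\frac{Q\ln n}\rho=\frac Q{c_0}\Delta(D).
\end{equation}
Then $\rho\le c_0$, $1/\rho\le Cn$, $D\rho^3\le\ln n$ and $\ln n\le\Delta(D)\le n$. Since $n\ge3$, for fixed $p$ and $c>0$ the quantity $Cn^{p-cQ}$ can be made as small as we wish, uniformly in $A$, by taking $Q$ large.

For $|s|<1$ we have $\ln B(s)=-2\sum_a\operatorname{artanh}(s/a)$. Also $|\operatorname{artanh}y-y|\le|y|^3$ for $|y|\le1/2$. Therefore
\begin{equation}\label{eq:B1}
n^{-1}\le|e^{Ds}B(s)|\le n\qquad(|s|\le\rho).
\end{equation}
The same series shows that $a\theta(a)$ is non-increasing and that $D\le\Theta_A\le CD$. For $\delta>0$ it gives
\begin{equation}\label{eq:E}
0\le E\equiv-\ln B(\delta)-\delta D\le CD,\qquad \Theta_A=D+\frac E{\kappa+\delta}.
\end{equation}
We also use a standard fact~\cite{garnett}: a function that is analytic and bounded by $M$ in $\Real s>0$, and vanishes on $A$, is bounded there by $M|B(s)|$.

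\begin{lemma}\label{lem:range}
If $f$ is a finite linear combination of the functions $e^{-a\tau}$, $a\in A$, and $0<\sigma<1$, then $\|e^{\sigma\tau}f\|\le\|f\|/B(\sigma)$.
\end{lemma}

\begin{proof}
Adding zeros decreases $B(\sigma)$, so we may assume that $A$ is finite. Let $\hat f$ be the Laplace transform of $f$. The rational function $\hat f/B$ vanishes at infinity and has poles only in $A$, so it belongs to the Hardy space $H^2$ of the left half-plane. Its $L^2$ norm on the line $\Real s=-\sigma$ is thus at most its norm on the imaginary axis, where $|B|=1$. Factor by factor, $|B(-\sigma+iy)|\le1/B(\sigma)$. Plancherel's theorem completes the proof.
\end{proof}

\section{Proof of the speed limit}\label{app:lower}

Consider a protocol as in Proposition~\ref{prop:lower}. We first show that
\begin{equation}\label{eq:claim}
t_f\ge\Theta_A-C\Delta(D_A)
\end{equation}
for every finite set $A\subset R$ such that
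\begin{equation}\label{eq:separated}
|B_{A\setminus\{a\}}(a)|\ge\eps a\qquad\text{for all }a\in A .
\end{equation}
Put $\tau_0=D-d$. If $\tau_0\le0$, then $\Theta_A\le Cd$, and Eq.~\eqref{eq:claim} is trivial once $Q$ is fixed. So assume $\tau_0>0$ and define
\begin{equation}\label{eq:M}
M=1+\int_0^{t_f}e^{\rho(\tau-\tau_0)_+}w(\tau)\,d\tau+e^{\rho(t_f-\tau_0)_+}w(t_f).
\end{equation}
We have $M\ge M_0$, with equality if $t_f\le\tau_0$.

\subsection{Domination by the Blaschke product}

By hypothesis, $|F(a)|\le C\eps M$ for $a\in A$. The function
\begin{equation}
I(s)=\sum_{a\in A}\frac{F(a)}{B_{A\setminus\{a\}}(a)}\,B_{A\setminus\{a\}}(s)
\end{equation}
agrees with $F$ on $A$. By Eq.~\eqref{eq:separated}, its coefficients are at most $CM/a$ in modulus, so $|I|\le CMD$ for $\Real s\ge0$. Together with Eq.~\eqref{eq:Fbound}, this gives $|F-I|\le CnM|B|$ for $\Real s\ge0$. If $|s|\le\max(1/2,\delta)$, then $|a+s|/|a-s|\le C$ for all $a\ge1$, and so $|I(s)|\le CMD|B(s)|$. Hence
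\begin{equation}\label{eq:dom}
|F(s)|\le CnM|B(s)|\qquad\big(\Real s\ge0,\ |s|\le\max(1/2,\delta)\big).
\end{equation}

\subsection{Smallness at the origin}

Consider $H(s)=e^{Ds}F(s)$ on the disc $|s|\le\rho$. On its right half, Eqs.~\eqref{eq:B1} and~\eqref{eq:dom} give $|H|\le Cn^2M$. On its left half, write $\sigma=-\Real s\in[0,\rho]$. Since $e^{\sigma\tau}\le e^{\sigma\tau_0}e^{\rho(\tau-\tau_0)_+}$, Eq.~\eqref{eq:F} gives $|F|\le CMe^{\sigma\tau_0}$, that is, $|H|\le CMe^{-\sigma d}$. So on the whole circle $|s|=\rho$,
\begin{equation}
\ln|H(s)|\le\ln(Cn^2M)-d\,(-\Real s)_+ .
\end{equation}
The mean of $(-\Real s)_+$ over the circle is $\rho/\pi$. At points with $|s|\le\rho/2$, the Poisson kernel relative to normalised arc length is at least $1/3$. Since $\ln|H|$ is subharmonic,
\begin{equation}
|H(s)|\le Cn^2Me^{-\rho d/(3\pi)}\le Cn^{2-Q/10}M\qquad(|s|\le\rho/2).
\end{equation}
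Cauchy's estimate and $F'(0)=H'(0)-DH(0)$ now yield
\begin{equation}\label{eq:small}
|F(0)|+|F'(0)|\le Cn^{3-Q/10}M .
\end{equation}

\subsection{Use of positivity}

From Eq.~\eqref{eq:F}, $F(0)=\delta\ne0$ and $F'(0)=w(t_f)-\delta W_0(0)-1-2\delta$. Thus Eq.~\eqref{eq:small} implies
\begin{equation}\label{eq:key}
1+\Big|W_0(0)-\frac{w(t_f)}\delta\Big|\le Cn^{3-Q/10}M .
\end{equation}

\emph{Decompression, $\delta<0$.} Both terms inside the modulus are non-negative. Hence $M_0\le Cn^{3-Q/10}M<M$ for large $Q$. This forces $t_f>\tau_0=D-d$, which is Eq.~\eqref{eq:claim}.

\emph{Compression, $\delta>0$.} For large $Q$, Eq.~\eqref{eq:key} gives
\begin{equation}\label{eq:half}
1+W_0(0)\le\frac M2+\frac{w(t_f)}\delta .
\end{equation}
Moreover $F(\delta)=\delta\,w(t_f)e^{-\delta t_f}/(1+\delta)^2$, so Eqs.~\eqref{eq:dom} and~\eqref{eq:E} give
\begin{equation}\label{eq:pole}
\delta t_f+\ln\frac M{w(t_f)}\ge\delta D+E-\ln(Cn).
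\end{equation}
Suppose that $t_f\le\tau_0$. Then $M=M_0$, and Eq.~\eqref{eq:half} gives $M\le Cw(t_f)$. Equation~\eqref{eq:pole} then yields $\delta d\le\ln(Cn)$. This is false for large $Q$, because $d\ge2Q\ln n$. We now fix $Q$. Then $t_f>\tau_0$, which proves Eq.~\eqref{eq:claim} for $\kappa=\infty$.

If $\kappa<\infty$, the constraint $w'/w\ge-\kappa$ gives $w(\tau)\le w(t_f)e^{\kappa(t_f-\tau)}$ for $\tau\le t_f$. Since $\rho\le\kappa/2$,
\begin{equation}
\int_{\tau_0}^{t_f}e^{\rho(\tau-\tau_0)}w\,d\tau\le\frac2\kappa\,w(t_f)e^{\kappa(t_f-\tau_0)} .
\end{equation}
With Eqs.~\eqref{eq:M} and~\eqref{eq:half}, this gives $M\le Cw(t_f)e^{\kappa(t_f-\tau_0)}$. Equation~\eqref{eq:pole} becomes
\begin{equation}
(\kappa+\delta)\,t_f\ge(\kappa+\delta)D+E-\kappa d-\ln(Cn).
\end{equation}
By Eq.~\eqref{eq:E}, this is again Eq.~\eqref{eq:claim}.

\subsection{Choice of the zeros}

If $\eps=0$, every finite $A\subset R$ satisfies Eq.~\eqref{eq:separated}, and the supremum of $\Theta_A$ over these sets is $\Theta(0)$. Since $D_A\le\Theta_A$ and $\Delta(y)=o(y)$, Eq.~\eqref{eq:claim} shows that $\Theta(0)$ is finite and gives the required bound.

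If $\eps>0$, we maximise
\begin{equation}
\mathcal V(A)=\prod_{a\in A}\frac1{\eps a}\prod_{\substack{a,a'\in A\\ a<a'}}\frac{a'-a}{a'+a},\qquad \mathcal V(\emptyset)=1,
\end{equation}
over the finite subsets, of any size, of the compact set $R\cap[1,1/\eps]$. Each pair factor is at most a fixed number smaller than $1$, so $\mathcal V\to0$ uniformly as $|A|\to\infty$. By compactness, a maximiser $A$ exists.

Removing a point does not increase $\mathcal V$, and this is Eq.~\eqref{eq:separated}. Adding a point does not increase $\mathcal V$ either, and this is Eq.~\eqref{eq:filter} for $r\le1/\eps$. For larger $r$, Eq.~\eqref{eq:filter} is trivial. Hence $\Theta_A\ge\Theta(\eps)$ and $t_f\ge\Theta_A-C\Delta(\Theta_A)$.

The function $y-C\Delta(y)$ is increasing beyond some $y_0$ that depends only on $C$. If $\Theta(\eps)\ge y_0$, the proposition follows. Otherwise it follows from $t_f\ge0$ after enlarging $C$.\qed

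\section{Construction of the protocols}\label{app:upper}

Let $A$ be an $\eps$-filter and put $\tau_1=D+d$.

\subsection{A first guess for the memory function}

Define the length of the bang by
\begin{equation}
t_b=0\quad(\delta<0),\qquad t_b=\frac{E+Q\ln n}{\kappa+\delta}\quad(\delta>0),
\end{equation}
and put $\tau_2=\tau_1+1+t_b$. Let $w_0$ be the continuous function on the real line with
\begin{equation}
w_0=1\ \ \text{on }(-\infty,\tau_1+1],\qquad
\frac{w_0'}{w_0}=-\kappa\ \ \text{on }(\tau_1+1,\tau_2),\qquad
\frac{w_0'}{w_0}=\delta\ \ \text{on }(\tau_2,\infty).
\end{equation}
If $\delta>0$ and $\kappa=\infty$, we use the finite value $E+Q\ln n$ instead of $\kappa$ in these two definitions, so that $t_b\le1$.

For $\delta>0$, the choice of $t_b$ gives $w_0(\tau_2)e^{-\delta\tau_2}\le n^{-Q}B(\delta)$. Therefore
\begin{equation}\label{eq:w0}
|w_0(\tau)-1|\le\bm 1_{\tau>\tau_1}+n^{-Q}B(\delta)e^{\delta\tau}.
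\end{equation}
For $\delta<0$ the same bound holds without the last term.

\subsection{A small correction}

Let $f$ be real and as in Lemma~\ref{lem:range}. The lemma with $\sigma=\rho$ and Eq.~\eqref{eq:B1} give $\|e^{\rho(\tau-\tau_1)}f\|\le n^{1-Q}\|f\|$. For $Q\ge2$ it follows that
\begin{equation}\label{eq:tail}
\|f\|\le2\|f\|_{L^2(0,\tau_1)},\qquad \int_{\tau_1}^\infty|f|\,d\tau\le(2\rho)^{-1/2}n^{1-Q}\|f\| .
\end{equation}
For $\delta>0$ we also apply the lemma with $\sigma=\delta+(1-\delta)/(2n)$. On $[\delta,\sigma]$ we have $-(\ln B)'\le D/(1-\sigma^2)\le2D/(1-\delta)$, so $B(\sigma)\ge B(\delta)/e$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail2}
\int_0^\infty e^{\delta\tau}|f|\,d\tau\le\frac{C\sqrt n}{B(\delta)}\|f\| .
\end{equation}
Combining Eqs.~\eqref{eq:w0}--\eqref{eq:tail2},
\begin{equation}
\Big|\int_0^\infty(w_0-1)f\,d\tau\Big|\le Cn^{2-Q}\|f\|_{L^2(0,\tau_1)} .
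\end{equation}
By the Riesz representation theorem, there is a real function $h$, vanishing outside $[0,\tau_1]$, with
\begin{equation}\label{eq:h}
\|h\|\le Cn^{2-Q},\qquad \int_0^\infty(w_0-1+h)\,e^{-a\tau}d\tau=0\quad\text{for all }a\in A .
\end{equation}

\subsection{Admissibility}

Fix a smooth $\varphi\ge0$ of integral $1$, supported in $[0,1]$, and put $w=\varphi*(w_0+h)$. Then $w$ is smooth and equals $1$ for $\tau\le0$. Convolution multiplies Laplace transforms, so Eq.~\eqref{eq:h} gives $W(a)=1/a$ for all $a\in A$.

For $\tau\le\tau_1+1$ we have $w=1+\varphi*h$, and hence $|w-1|+|w'|\le Cn^{2-Q}$. We fix $Q$ so large that $w>0$ and $|w'/w|\le c_0$ there.

For $\tau\ge\tau_1+1$ we have $w=\varphi*w_0>0$. Thus $w'/w$ is a weighted average of $w_0'/w_0$ and lies in $[-\kappa,\delta_+]$. It equals $\delta$ for $\tau\ge\tau_2+1$.

Consequently, $v(t_f-\tau)=w'(\tau)/w(\tau)$ defines a smooth admissible protocol of duration $t_f=\tau_2+1$, with memory function $w$. It satisfies $v\le\max(\delta,1/2)$, which is the stated lower bound on $k$.

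\subsection{Error and duration}

We have $t_f\le Cn$ and $w\le C$ on $[0,t_f]$, so $M_0\le Cn$. Since $F$ vanishes on $A$, Eq.~\eqref{eq:Fbound} gives $|F|\le Cn|B|$ in the right half-plane. By Eqs.~\eqref{eq:F} and~\eqref{eq:filter},
\begin{equation}
|rz_r(t_f)-1|\le Cn\,r^2\eps\qquad(r\in R),
\end{equation}
where we may take $C\ge1$. Holding $k=k_f$ for a further time $t_h=2+\ln(Cn)$ multiplies the left side by $e^{-rt_h}$. For $r\ge1$ and $t_h\ge2$ we have $r^2e^{-rt_h}\le e^{-t_h}$, so the final error is at most $\eps$. The total duration is $D+d+t_b+2+t_h\le\Theta_A+C\Delta(D)$.\qed

We remark that for $\delta<0$ the integral of $v$ over the protocol is $\ln w(\tau_2+1)\in[\delta,0]$, which is bounded independently of $A$.

\section{The extremal problem for a band}\label{app:band}

The Schwarz--Christoffel map $\Phi$ sends the first quadrant onto a rectangle of width $\mathsf K=\mathsf K(m)$, or onto a half-strip if $b=\infty$. The imaginary axis goes to the side $\Real\Phi=0$, and $R$ goes to the side $\Real\Phi=\mathsf K$. The rest of the positive real axis goes to the horizontal sides.

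Let $G=\Real\Phi/\mathsf K$, extended by $G(\bar s)=G(s)$. By reflection, $G$ is harmonic in $\{\Real s>0\}\setminus R$. It is continuous, takes values in $[0,1]$, vanishes on the imaginary axis and equals $1$ on $R$. If $b<\infty$, it also vanishes at infinity. Let $\alpha$ be the right side of Eq.~\eqref{eq:band}. In the two cases of that equation,
\begin{equation}\label{eq:alpha}
\frac1\alpha=G'(0),\quad \Theta_A=D_A,
\qquad\text{or}\qquad
\frac1\alpha=\frac{\kappa G'(0)+G(\delta)}{\kappa+\delta},\quad \Theta_A=\frac{\kappa D_A-\ln B_A(\delta)}{\kappa+\delta},
\end{equation}
where $G'(0)=1/\mathsf K$ is the derivative along the real axis. By Theorem~\ref{thm:main}, it suffices to prove that $\Theta(\eps)\sim\alpha^{-1}\ln(1/\eps)$.

\subsection{Lower bound}

Let $A$ be an $\eps$-filter, with $0<\eps<1$. The function $\ln|B_A(s)/(1+s)|+G(s)\ln(1/\eps)$ is subharmonic and bounded above in $\{\Real s>0\}\setminus R$. It is non-positive at every finite boundary point. By the extended maximum principle it is non-positive throughout. Hence
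\begin{equation}
-\ln B_A(\sigma)\ge G(\sigma)\ln(1/\eps)-\sigma\qquad(0<\sigma<1).
\end{equation}
Dividing by $\sigma$ and letting $\sigma\to0$ gives $D_A\ge G'(0)\ln(1/\eps)-1$. Using also $\sigma=\delta$ in the second case of Eq.~\eqref{eq:alpha}, we find $\Theta_A\ge\alpha^{-1}\ln(1/\eps)-1$.

\subsection{Upper bound}

First let $b<\infty$. The function $G$ is superharmonic in the half-plane, because it is harmonic off $R$ and maximal on $R$. It vanishes on the boundary and at infinity. By the Riesz decomposition~\cite{saff},
\begin{equation}
G(s)=\int_R\Gamma(s,a)\,d\mu(a),\qquad \Gamma(s,a)=\ln\Big|\frac{a+s}{a-s}\Big| ,
\end{equation}
for a finite positive measure $\mu$. Equation~\eqref{eq:alpha} gives $\int\theta\,d\mu=1/\alpha$.

Choose finite sets $A_p\subset(1,b)$ whose counting measures, divided by $p$, converge weakly to $\mu$ as $p\to\infty$. Then $\Theta_{A_p}\sim p/\alpha$. The truncated kernel $\min(\Gamma,j)$ is continuous on $R\times R$, so its potentials converge uniformly on $R$ as $p\to\infty$. By Dini's theorem, its potential with respect to $\mu$ tends to $1$ uniformly on $R$ as $j\to\infty$. Hence
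\begin{equation}\label{eq:Ap}
\max_{[1,b]}|B_{A_p}|\le e^{-p(1-o(1))},
\end{equation}
which proves the upper bound.

For $R=[1,\infty)$, take the sets $A_p$ of a finite band $[1,b]$ and form $\bigcup_{j\ge0}b^jA_p$. Since $B_{b^jA_p}(r)=B_{A_p}(r/b^j)$, this union satisfies the bound~\eqref{eq:Ap} on all of $[1,\infty)$. Its cost is at most $\Theta_{A_p}/(1-1/b)$, because $a\theta(a)$ is non-increasing. Now let $p\to\infty$ and then $b\to\infty$, using that $\alpha$ is continuous at $m=0$.

\subsection{Mean error}

Let $b<\infty$ and $P(s)=sW(s)-1$. For the quench, the mean error is $e^{-t_f(1+o(1))}$, so $\tstep$ keeps its leading term. The upper bound on $t^*$ also persists, since the mean error is at most $\mathcal E$.

For the lower bound, suppose that $\int_R|P|g\,dr\le\eps$, and fix an integer $j>1+2\beta$. Constants may now depend on $j$, $b$ and $g$. By Eq.~\eqref{eq:Fbound}, $|P|\le CM_0$ in a fixed complex neighbourhood of $R$. So on any subinterval of $R$ of small length $\ell$, the function $P$ is within $CM_0\ell^j$ of a polynomial of degree less than $j$. On the middle third of that subinterval, $g\ge\ell^{2\beta}/C$. All norms on such polynomials are equivalent, and after rescaling we obtain
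\begin{equation}
\sup_R|P|\le C\big(\eps\,\ell^{-1-2\beta}+M_0\ell^j\big).
\end{equation}
With $\ell=\eps^{1/j}$, this gives $\mathcal E\le\eps'M_0$, where $\eps'=C\eps^{1-(1+2\beta)/j}$. We apply Proposition~\ref{prop:lower} with $\eps'$, let $\eps\to0$, and then let $j\to\infty$.\qed

\section{Controllable springs and temperatures}\label{app:other}

\subsection{Proof of Theorem~\ref{thm:other}(i)}

Put $\delta=1-k_i/(u_ik_f)\neq0$, $\tau(t)=\int_t^{t_f}u\,dt'$ and $\tau_f=\tau(0)\le u_{\max}t_f$. Solving Eq.~\eqref{eq:z2} gives
\begin{equation}
z_r(t_f)=\int_{[0,\tau_f]}e^{-r\tau}\,\nu(d\tau)+\frac{c\,e^{-r\tau_f}}{r-\delta},\qquad c>0 .
\end{equation}
Here $\nu$ is the image under $t\mapsto\tau(t)$ of the finite positive measure $\chi(t)\exp[\int_t^{t_f}(u-k/k_f)\,dt']\,dt$ on $[0,t_f]$. For $\kappa=\infty$, Appendix~\ref{app:lower} uses only a representation of this form. It applies word for word with $t_f$, $w\,d\tau$ and $w(t_f)$ replaced by $\tau_f$, $\nu$ and $c$. Hence $\Theta$ is finite and $u_{\max}t_f\ge\Theta-C\Delta(\Theta)$.

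For the upper bound, keep $\chi=1$. Let $\tilde k(y)$ be the protocol of Theorem~\ref{thm:main} from $k_i/u_i$ to $k_f$, in a time variable $y$, and let $\tilde z_r(y)$ be its solution. Then $\tilde k\ge k_0\equiv\min(k_i/u_i,k_f/2)$. Add a stage of constant stiffness at each end. Choose a smooth $u(y)>0$ that rises from $u_i$ to $u_{\max}$ in the first stage, stays there, and falls to $1$ in the last stage. Stages of bounded length suffice to ensure $|u'/u|\le k_0/k_f$. Now set
\begin{equation}
dt=\frac{dy}u,\qquad z_r=\frac{\tilde z_r}u,\qquad k=u\tilde k+k_fu'\ge0 .
\end{equation}
Substitution shows that $z_r$ solves Eq.~\eqref{eq:z2}, with the correct initial value and with final error at most $\eps$. The duration is at most $\Theta/u_{\max}+C\Delta(\Theta)$.\qed

\subsection{Proof of Theorem~\ref{thm:other}(ii)}

Now $z_r(t_f)=W(r)$ with $w(\tau)=\chi(t_f-\tau)\ge0$, and $w=\chi_i$ for $\tau\ge t_f$. Take $c_0=1/2$ and replace Eq.~\eqref{eq:F} by
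\begin{equation}
F(s)=\frac{sW(s)-1}{s+1}=\frac{sW_0(s)+\chi_ie^{-st_f}-1}{s+1},
\end{equation}
which also satisfies Eq.~\eqref{eq:Fbound}.

For the lower bound, suppose that $t_f\le\tau_0$, so that $M=M_0$ and $t_f\le n$. The derivation of Eq.~\eqref{eq:small} is unchanged. This time $F(0)=\chi_i-1\ne0$ and $F'(0)=W_0(0)-\chi_it_f-F(0)$. Hence
\begin{equation}
M\le Cn\big(|F(0)|+|F'(0)|\big)\le Cn^{4-Q/10}M,
\end{equation}
which is false for large $Q$. So $t_f>\tau_0$, and the zeros are chosen as before.

For the upper bound, follow Appendix~\ref{app:upper} with $t_b=0$, taking $w_0=1$ for $\tau\le\tau_1+1$ and $w_0=\chi_i$ afterwards. Then $|w_0-1|\le C\bm1_{\tau>\tau_1}$, and Eq.~\eqref{eq:h} follows from Eq.~\eqref{eq:tail}. The function $w=\varphi*(w_0+h)$ is within $Cn^{2-Q}$ of $1$ for $\tau\le\tau_1+1$. Afterwards it lies between $1$ and $\chi_i$, and it equals $\chi_i$ for $\tau\ge\tau_1+2$. It is therefore an admissible temperature schedule for large $Q$. The estimates of the error and the duration are unchanged.\qed

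\end{document}
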